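# Stochastic Proximal Langevin Sampling: Lower Bounds and the Optimal $\varepsilon^{-3/2}$ Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stochastic Proximal Langevin Algorithm (SPLA) of Salim, Kovalev and Richtárik samples from a log concave distribution to KL accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ iterations, assuming only second moments of the stochastic (sub)gradients. We determine how far this rate can be improved. At initial Wasserstein distance $R$ and noise level $M$, every algorithm needs $\Omega(R^2M^2\varepsilon^{-3/2})$ samples in expectation, even if it sees each sampled function in full. We construct a multilevel variant of SPLA that attains this bound, up to logarithmic factors and a lower order term caused by the smooth part of the potential. Without a smooth part, the bounds are independent of the dimension. SPLA itself needs $\Omega(\varepsilon^{-2})$ iterations, whatever its step size. For $\alpha$-strongly convex potentials, the optimal leading term is $M^2/(\alpha\sqrt\varepsilon)$.

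## 1 Introduction

In many Bayesian models, the negative log posterior contains several nonsmooth terms and is accessed through random samples, such as data points or edges of a graph. Langevin methods treat these models by adding Gaussian noise to a stochastic optimization method.

Durmus, Majewski and Miasojedow [7] showed that the analysis of such optimization methods also carries over to sampling. For convex potentials, $O(\varepsilon^{-2})$ stochastic subgradient steps turn a bound on the initial Wasserstein distance into Kullback–Leibler (KL) accuracy $\varepsilon$. Salim, Kovalev and Richtárik [18] obtained the same rate for SPLA, which handles each nonsmooth term through its own stochastic proximity operator.

The exponent $2$ is optimal in stochastic convex optimization. We show that the optimal exponent for sampling is $3/2$. The problem is that of [18]:

$$
\text{Sample from}\quad \mu^\star\propto e^{-U},\qquad U=F+\sum_{i=1}^nG_i,\qquad F=\mathbb E f(\cdot,\xi),\quad G_i=\mathbb E g_i(\cdot,\xi). \tag{1}
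$$

Here $F:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth, and the $G_i:\mathbb R^d\to\mathbb R$ are convex.

## 2 Contributions

Let $\sigma_F^2$ bound the variance of $\nabla f$, and let $L_{G_i}^2$ bound the second moment of the least norm subgradient of $g_i$. Set $M=\sigma_F+\sum_iL_{G_i}$, and let $R$ bound the initial Wasserstein distance. Table 1 collects the results.

**Table 1.** Cost of reaching $\mathrm{KL}\le\varepsilon$, omitting logarithms and additive constants. The second row also holds for the criterion $\alpha W^2\le2\varepsilon$. The constant $C_G$ of [18] is an integer combination of the $L_{G_i}^2$.

| $F$ | SPLA [18] | Any algorithm (Thm 4) | MSPLA (Cor 2, 3) |
|---|---|---|---|
| convex | $\dfrac{R^2(\sigma_F^2+Ld+C_G)}{\varepsilon^2}$ | $\gtrsim\dfrac{R^2M^2}{\varepsilon^{3/2}}$ | $\dfrac{R^2M^2}{\varepsilon^{3/2}}+\dfrac{R^2L\sqrt d}{\varepsilon^{5/4}}$ |
| $\alpha$-strongly convex | $\dfrac{\sigma_F^2+Ld+C_G}{\alpha\varepsilon}$ | $\gtrsim\dfrac{M^2}{\alpha\sqrt\varepsilon}$ | $\dfrac{M^2}{\alpha\sqrt\varepsilon}+\dfrac{(L-\alpha)\sqrt d}{\alpha\,\varepsilon^{1/4}}$ |

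⋄ **Lower bounds.** Every sampler for (1) needs $\Omega(R^2M^2\varepsilon^{-3/2})$ copies of $\xi$ in expectation (Theorem 4). SPLA needs $\Omega(\varepsilon^{-2})$ iterations (Proposition 5), so a sharper analysis of SPLA cannot close the gap.

*Remarks:* The construction combines two known devices. Chen, Chewi, Daskalakis and Rakhlin [5] prove lower bounds by hiding a linear tilt in heavy-tailed noise, and Ou and Wang [14] do so for expected cost. The lower bound of Chatterji, Bartlett and Long [4] for Gaussian noise uses targets that widen as the error tolerance decreases. The strongly convex part of Theorem 4 is only a Wasserstein version of [5, Proposition 4.1]. Paulin and Whalley [16] use spiked noise, as we do in Proposition 5, to bound the bias of stochastic gradient Langevin dynamics from below.

⋄ **A matching algorithm.** Our main contribution is Multilevel SPLA (MSPLA), which uses the oracles and assumptions of [18]. Its expected cost matches the lower bound up to logarithms whenever $\varepsilon^{1/4}L\sqrt d\le M^2$. For $F\equiv0$, this covers every $d$ and $n$, and $d$ does not enter even the logarithms.

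*Remarks:* To our knowledge, $\varepsilon^{-2}$ was still the best rate for convex potentials under second moments. For total variation accuracy $\delta$, it gives a cost of order $\delta^{-4}$, while [5, Theorem 3.4(3) and Remark 5] give $\delta^{-5}$. Our results show that the optimal order is $\delta^{-3}$.

⋄ **Strongly convex potentials.** MSPLA attains the noise term $M^2/(\alpha\sqrt\varepsilon)$ with no polynomial factor in $d$ or in $\kappa=L/\alpha$.

*Remarks:* For smooth potentials and total variation accuracy $\delta$, the bounds of [5] are $\Omega(\sigma_F^2/(\alpha\delta))$ and $\tilde O(\kappa\sqrt d\,(1+\sigma_F^2/(\alpha\delta)))$. The factor $\kappa$ is removed from the noise term in [14], with constants that depend on $d$. Corollary 3 removes both factors from that term, holds in KL divergence, and allows nonsmooth terms. The upper bound of [5] remains better when the noise is very small. The Wasserstein rate $1/\delta$ of [16] requires fourth moments.

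⋄ **From nearly unbiased estimates to samples.** We estimate the endpoint of one Langevin path with bias $O(\delta)$ and variance $O(\delta)$. Three such estimates and a Gaussian perturbation then give KL error $O(\delta^2)$, with no moment assumption beyond the second (Lemma 10).

*Remarks:* The estimator is the randomized multilevel estimator of Rhee and Glynn [17]. Multilevel methods have been used for Langevin expectations [11] and for proximal points [1]. Random evaluation times appear in [8, 19]. That Gaussian smoothing hides centered noise to second order is the principle behind the convolution inequalities of [15], whose $W_2$ form uses fourth moments. Our outer loop combines the proximal sampler [6, 12] with stochastic localization [9, 10].

We leave three questions open: whether the logarithms are needed, whether the term in $L\sqrt d$ can be reduced, and whether the optimal rate holds for a deterministic iteration budget. Our optimal rates concern expected cost. The worst-case cost of MSPLA has the same order in $\varepsilon$ as that of SPLA, up to logarithms.

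## 3 Technical Preliminaries

The letters $C,c$ denote positive universal constants that may change between occurrences.

### 3.1 Minimal section and proximity operator

For convex $g:\mathbb R^d\to\mathbb R$, let $\nabla^0g(x)$ be the element of $\partial g(x)$ of least norm, and let $\operatorname{prox}_{\gamma g}(x)$ minimize $\gamma g+\frac12\|\cdot-x\|^2$. The map $\operatorname{prox}_{\gamma g}$ is 1-Lipschitz, and $z=\operatorname{prox}_{\gamma g}(x)$ satisfies

$$
(x-z)/\gamma\in\partial g(z),\qquad \|x-z\|\le\gamma\|\nabla^0g(x)\|. \tag{2}
$$

If $g$ is $\beta$-smooth, its gradient is cocoercive: $\|\nabla g(x)-\nabla g(x')\|^2\le\beta\langle\nabla g(x)-\nabla g(x'),x-x'\rangle$. These facts are in [3].

### 3.2 Assumptions on $F$ and $G_i$

**Assumption 1.** The real functions $f,g_i$ are measurable, convex in $x$, and integrable in $\xi$ for each $x$. Each $f(\cdot,s)$ is differentiable.

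**Assumption 2.** $F$ is $L$-smooth and $\alpha$-strongly convex, with $L\ge\alpha\ge0$.

**Assumption 3.** For all $x$ and $i$,

$$
\mathbb E\|\nabla f(x,\xi)-\nabla F(x)\|^2\le\sigma_F^2,\qquad \mathbb E\|\nabla^0g_i(x,\xi)\|^2\le L_{G_i}^2.
$$

These are the assumptions of [18], with the variance condition in the form used in its proofs. Set

$$
G=\sum_iG_i,\qquad\Lambda=\sum_iL_{G_i},\qquad M=\sigma_F+\Lambda,\qquad K=Ld+M^2,
$$

and assume $M>0$. Averaging the subgradient inequality gives $\mathbb E\nabla f(x,\xi)=\nabla F(x)$ and $\sum_i\mathbb E\nabla^0g_i(x,\xi)\in\partial G(x)$. Thus $G$ is $\Lambda$-Lipschitz, and the last sum equals $\nabla G(x)$ for almost every $x$.

An *instance* consists of such functions, a law for $\xi$, and an initial distribution $\mu_0$, with $\int e^{-U}<\infty$ and $W(\mu_0,\mu^\star)\le R$.

### 3.3 KL divergence and Wasserstein distance

We write $W$ for the Wasserstein distance of order 2, $\mu_x$ for the law of $x$, and $\mathcal N_\eta=\mathcal N(0,\eta I_d)$. For Markov kernels $P,P'$, the chain rule and data processing give

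$$
\mathrm{KL}(m'P'\mid mP)\le \mathrm{KL}(m'\mid m)+\int \mathrm{KL}\big(P'(y,\cdot)\mid P(y,\cdot)\big)\,dm'(y). \tag{3}
$$

The case $m=m'$ is the joint convexity of KL. Applied to an optimal coupling, it yields

$$
\mathrm{KL}(\mu*\mathcal N_\eta\mid\nu*\mathcal N_\eta)\le W^2(\mu,\nu)/(2\eta). \tag{4}
$$

We also use $\mathrm{KL}\le\chi^2$, Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the Donsker–Varadhan inequality

$$
\int\varphi\,dm'\le\mathrm{KL}(m'\mid m)+\log\int e^\varphi\,dm\qquad(\varphi\ge0). \tag{5}
$$

If $\alpha>0$, then $\operatorname{tr}\operatorname{Cov}(\mu^\star)\le d/\alpha$, and Talagrand's inequality $\alpha W^2(\cdot,\mu^\star)\le2\,\mathrm{KL}(\cdot\mid\mu^\star)$ holds [2].

## 4 The MSPLA Algorithm and its Complexity

### 4.1 The algorithm

For $y\in\mathbb R^d$ and $\eta>0$, define

$$
\pi_{y,\eta}(x)\propto\exp\Big(-U(x)-\frac{\|x-y\|^2}{2\eta}\Big),\qquad \mathcal I(y,\eta)=\int\|\nabla U\|^2\,d\pi_{y,\eta}.
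$$

MSPLA samples approximately from $\pi_{y,\eta}$. Section 4.4 shows that one call suffices to solve (1).

The inner routine is a version of SPLA driven by a stationary Ornstein–Uhlenbeck process, $dO_t=-O_t\,dt+\sqrt2\,dB_t$. An *iteration* is one pass through its loop. It uses two copies of $\xi$, one stochastic gradient, and one stochastic proximity operator for each $G_i$.

> **Algorithm 1: inner chain.** Input: $y,\eta$, a path $O$, a horizon $T$, a step size $\gamma$.
>
> Set $w=0$. For $r=0,\dots,T/\gamma-1$:
>
> 1. Draw independently $\tau$ uniform on $[0,\gamma]$ and two copies $\xi,\xi'$.
> 2. Set $o=y+\sqrt\eta\,O_{r\gamma+\tau}$ and $D=w+\eta\nabla f(o+w,\xi)$.
> 3. Set $z_0=o+w-\tau D$. ▷ first part of the gradient step
> 4. Set $z_i=\operatorname{prox}_{\gamma\eta g_i(\cdot,\xi')}(z_{i-1})$ for $i=1,\dots,n$. ▷ splitting, as in SPLA
> 5. Set $w\leftarrow z_n-o-(\gamma-\tau)D$. ▷ rest of the gradient step
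>
> Return $x[\gamma]=y+\sqrt\eta\,O_T+w$.

The outer routine takes an accuracy $\delta\in(0,1/2]$ and an integer $J$. Its parameters are

$$
T=4J,\qquad \eta_k=2^{-k}\eta,\qquad\delta_k=2^{-k/2}\delta,\qquad \ell_k=\lceil\log_2(1/\delta_k)\rceil,
$$

$$
\frac1{\gamma_k}=\Big\lceil30(1+\eta_kL)+\frac{J\eta_kM^2}{\delta_k}+\eta_kL\sqrt{d/\delta_k}\Big\rceil. \tag{6}
$$

> **Algorithm 2: MSPLA$(y,\eta,\delta,J)$.**
>
> Set $y_0=y$. For $k=0,\dots,J-1$:
>
> 1. Draw a new path $O$. All inner chains of this stage use $(y_k,\eta_k,O,T)$ and are otherwise independent.
> 2. Generate three copies $S_1,S_2,S_3$, independent given $O$, of the following variable. With probability $2^{-j}$, for $j=1,\dots,\ell_k$, set
> $$S=x[\gamma_k]+2^j\big(x[2^{-j}\gamma_k]-x[2^{1-j}\gamma_k]\big).$$
> With the remaining probability, set $S=x[\gamma_k]$.
> 3. Set $\hat S=S_1$ if $\|S_1-S_2\|\le\sqrt{\eta_k}$, and $\hat S=S_3$ otherwise. ▷ outlier test
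> 4. Set $y_{k+1}=\frac12\big(y_k+\hat S+\sqrt{\eta_k}\,Z_k\big)$.
>
> Return $\hat x=y_J+\sqrt{\eta_J}\,Z_J$.

The $Z_k$ are independent standard Gaussian vectors. The path $O$ is needed at finitely many times, which can be drawn in advance. It can therefore be simulated exactly from its Gaussian transitions.

### 4.2 Main theorem

**Theorem 1.** *Let Assumptions 1–3 hold, let $\delta\in(0,1/2]$, and let $2^J\ge(1+\eta K)/\delta^2$. The output of MSPLA satisfies*

$$
\mathrm{KL}(\mu_{\hat x}\mid\pi_{y,\eta})\le C\big(\delta^2+2^{-J}\eta\,\mathcal I(y,\eta)\big).
$$

*Its expected number of iterations is at most*

$$
CJ^3\Big(1+\frac{\eta M^2}{\delta}+\frac{\eta L\sqrt d}{\sqrt\delta}\Big).
$$

*Integrability of $e^{-U}$ is not required. Convexity of $f(\cdot,s)$ is not required either, provided that $F$ is convex and $\mathbb E\nabla f=\nabla F$.*

*Proof outline.* Appendices A and B contain the complete proof. Take $\eta=1$, and let $X$ be the stationary Langevin diffusion for $\pi_{y,1}$ driven by the same Brownian motion as $O$.

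Conditionally on both paths, $x[\gamma]$ estimates $X_T$ with mean square error of order $\gamma M^2+\gamma^2L^2d$ (Lemma 9). Hence $S$ has bias and variance of order $\delta$. The outlier test and the Gaussian perturbation turn these bounds into KL error $O(\delta^2)$ (Lemmas 10 and 11). Inequality (3) adds up the errors of the stages. After the last stage, the target is nearly Gaussian (Lemma 8). ∎

### 4.3 Link with stochastic localization

Let $X\sim\pi_{y,\eta}$ and $Y=X+\sqrt\eta Z$, with $Z$ an independent standard Gaussian vector. Completing the square shows that the law of $X$ given $Y$ is $\pi_{(y+Y)/2,\,\eta/2}$.

Consider the *ideal chain* in which $\hat S$ is replaced by an exact sample from $\pi_{y_k,\eta_k}$, and let $m_k$ be the law of $y_k$ in this chain. By induction,

$$
\pi_{y,\eta}=\int\pi_{y',\eta_k}\,dm_k(y'). \tag{7}
$$

This is stochastic localization [9, 10] observed at geometrically spaced times. Each step needs a sample only from a Gaussian convolution of its target. The Gaussian noise can therefore absorb the fluctuations of $\hat S$, even though $U$ is nonsmooth.

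### 4.4 Explicit complexity for convex and strongly convex $F$

In both corollaries, $\varepsilon\in(0,1]$, $x^0\sim\mu_0$, and $\delta=c\sqrt\varepsilon$ for a sufficiently small universal $c$.

**Corollary 2 (Convex $F$).** *Let $R>0$ and $\eta=R^2/\varepsilon$. Run MSPLA from $y\sim\mathcal N(x^0,\eta I_d)$ with $J=\lceil\log_2((1+\eta K)/\delta^2)\rceil$. Then $\mathrm{KL}(\mu_{\hat x}\mid\mu^\star)\le\varepsilon$, and the expected number of iterations is at most*

$$
CJ^3\Big(1+\frac{R^2M^2}{\varepsilon^{3/2}}+\frac{R^2L\sqrt d}{\varepsilon^{5/4}}\Big).
$$

*No run uses more than $CJ^3(1/\varepsilon+R^2K/\varepsilon^2)$ iterations.*

**Corollary 3 (Strongly convex $F$).** *Let $\alpha>0$. Run MSPLA with $f-\frac\alpha2\|\cdot-x^0\|^2$ in place of $f$ and $L-\alpha$ in place of $L$. Take $y=x^0$, $\eta=1/\alpha$, and $J=\lceil\log_2((1+K/\alpha+\alpha R^2)/\delta^2)\rceil$, where $K$ keeps its original value. Then $\mathrm{KL}(\mu_{\hat x}\mid\mu^\star)\le\varepsilon$ and $\alpha W^2(\mu_{\hat x},\mu^\star)\le2\varepsilon$. The expected number of iterations is at most*

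$$
CJ^3\Big(1+\frac{M^2}{\alpha\sqrt\varepsilon}+\frac{(L-\alpha)\sqrt d}{\alpha\,\varepsilon^{1/4}}\Big).
$$

The last term vanishes for the graph trend filtering posterior of [18], where $L=\alpha$.

## 5 Lower Bounds

### 5.1 Arbitrary samplers

A *sampler* knows $\mu_0$ and the parameters $d,n,L,\alpha,\sigma_F,L_{G_i},R$, but not the law of $\xi$. It draws independent copies of $\xi$, and after each draw it sees the entire functions $f(\cdot,\xi)$ and $g_i(\cdot,\xi)$. It may use internal randomness and unlimited computation. After an adaptively chosen number $N$ of draws, it returns a point $\hat x$. This includes all methods based on stochastic values, subgradients or proximity operators.

**Theorem 4.** *Fix any values of the parameters, and let $0<\varepsilon\le1/64$.*

*(i) Let $\alpha=0$ and $64\sqrt\varepsilon\le R\Lambda$. Suppose that a sampler achieves $\mathrm{KL}(\mu_{\hat x}\mid\mu^\star)\le\varepsilon$, or merely $\mathrm{TV}(\mu_{\hat x},\mu^\star)\le\sqrt{\varepsilon/2}$, on every instance. Then on some instance*

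$$
\mathbb EN\ge2^{-15}\,\frac{R^2M^2}{\varepsilon^{3/2}}.
$$

*(ii) Let $\alpha>0$ and $\varepsilon\le\min\{\alpha R^2/64,\ M^2/(256\alpha)\}$. Suppose that a sampler achieves $\mathrm{KL}(\mu_{\hat x}\mid\mu^\star)\le\varepsilon$, or merely $\alpha W^2(\mu_{\hat x},\mu^\star)\le2\varepsilon$, on every instance. Then on some instance*

$$
\mathbb EN\ge2^{-9}\,\frac{M^2}{\alpha\sqrt\varepsilon}.
$$

The hard instance for (i) is the toy model $g(x,\xi)=|x|+x\xi$ of [18, Section 5.1], rescaled to width of order $R/\sqrt\varepsilon$. Its Gaussian $\xi$ is replaced by a rare spike shared by all the terms.

### 5.2 SPLA

For $n=1$, SPLA is the recursion

$$
y^j=x^j-\gamma\nabla f(x^j,\xi^j)+\sqrt{2\gamma}\,Z^j,\qquad x^{j+1}=\operatorname{prox}_{\gamma g_1(\cdot,\xi^j)}(y^j).
$$

The output $\hat x^k$ of [18, Corollary 2] is $y^j$, with $j$ uniform on $\{0,\dots,k\}$.

**Proposition 5.** *Let $d=n=1$, $L=\sigma_F=0$, $R\Lambda\ge1$ and $\varepsilon\le c$. If a pair $(\gamma,k)$ ensures $\mathrm{KL}(\mu_{\hat x^k}\mid\mu^\star)\le\varepsilon$ on every instance, then $k\ge cR^2\Lambda^2/\varepsilon^2$.*

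# Appendix

## A Lemmas Used in the Proof of the Main Theorem

The hypotheses of Theorem 1 on $f$ and $g_i$ are in force throughout. We write $\|\cdot\|_q$ for the $L^q$ norm.

**Lemma 6.** *Let $\lambda\ge0$ and $V=U+\frac\lambda2\|\cdot-y\|^2$, and suppose that $\nu\propto e^{-V}$ is a probability measure. Put $\vartheta=L/(L+\lambda)$ if $\lambda>0$, and $\vartheta=1$ otherwise. There is a vector $c_\nu$, equal to $0$ if $\lambda=0$, such that for every integer $q\ge1$,*

$$
\|\nabla U-c_\nu\|_{L^{2q}(\nu)}\le2\Lambda+\sqrt{\vartheta L(d+2q)}\le\sqrt{8qK}.
$$

*Proof.* If $\lambda>0$, let $p$ minimize $F+\frac\lambda2\|\cdot-y\|^2$ and put $c_\nu=\nabla F(p)$. Let $h=\nabla F-c_\nu$. If $\vartheta=0$, then $h=0$ and the claim is immediate.

Otherwise, $\nabla V(x)=h(x)+\lambda(x-p)+\nabla G(x)$, where the middle term is absent if $\lambda=0$. Cocoercivity gives, almost everywhere,

$$
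\langle h,\nabla V\rangle\ge\|h\|^2/\vartheta-\Lambda\|h\|.
$$

The field $h$ is $L$-Lipschitz, and $\nu$ has exponential tails. Integration by parts therefore gives

$$
\int\|h\|^{2q-2}\langle h,\nabla V\rangle\,d\nu=\int\operatorname{div}\big(\|h\|^{2q-2}h\big)\,d\nu\le L(d+2q)\int\|h\|^{2q-2}\,d\nu.
$$

By Hölder's inequality, $m=\|h\|_{2q}$ satisfies $m^2\le\Lambda m+\vartheta L(d+2q)$. Hence $m\le\Lambda+\sqrt{\vartheta L(d+2q)}$. Adding $\|\nabla G\|\le\Lambda$ proves the first bound. Its square is at most $8\Lambda^2+6qLd\le8qK$. ∎

**Lemma 7.** *Let $\nu$ be as in Lemma 6, and suppose that $\nu=\int\pi_{y',\eta'}\,dm(y')$. For every probability measure $m'$,*

$$
\int\mathcal I(y',\eta')\,dm'(y')\le2\|c_\nu\|^2+88K\big(1+\mathrm{KL}(m'\mid m)\big).
$$

*Moreover, $\|c_\nu\|^2\le2\int\|\nabla U\|^2d\nu+16K$.*

*Proof.* Let $\psi=\|\nabla U-c_\nu\|^2/(44K)$. Lemma 6 and $q!\ge(q/e)^q$ give

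$$
\int e^\psi d\nu\le\sum_{q\ge0}(8e/44)^q\le2.
$$

By Jensen's inequality, $\varphi(y')=\int\psi\,d\pi_{y',\eta'}$ satisfies $\int e^\varphi dm\le2$. Now apply (5) and $\mathcal I(y',\eta')\le2\|c_\nu\|^2+88K\varphi(y')$. The last claim follows from Lemma 6 with $q=1$. ∎

**Remark 1 (Normalization and the exact diffusion).** The change of variables $x\mapsto(x-y)/\sqrt\eta$ reduces a stage of the algorithm to the case $y=0$, $\eta=1$. It multiplies $L,M^2,\Lambda^2$ and $\mathcal I$ by $\eta$. In these units, write $\pi=\pi_{0,1}$ and $\mathcal I=\mathcal I(0,1)$.

Given a two-sided Brownian motion $B$, there are jointly stationary processes with

$$
dX_t=-\big(X_t+\nabla U(X_t)\big)dt+\sqrt2\,dB_t,\qquad dO_t=-O_t\,dt+\sqrt2\,dB_t,
$$

where $X_t\sim\pi$ and $O_t\sim\mathcal N_1$. This is classical for Lipschitz gradients. The nonsmooth case is also known (see [13]), and we recall the argument.

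Let $X^\lambda$ be the stationary solution with $G$ replaced by its Moreau envelope $G^\lambda$, whose gradient is $(x-\operatorname{prox}_{\lambda G}(x))/\lambda$. By (2) and monotonicity of $\partial G$,

$$
\langle\nabla G^\lambda(x)-\nabla G^{\lambda'}(x'),x-x'\rangle\ge-2(\lambda+\lambda')\Lambda^2.
$$

Grönwall's lemma gives $\sup_t\|X^\lambda_t-X^{\lambda'}_t\|^2\le2(\lambda+\lambda')\Lambda^2$. The uniform limit $X$ as $\lambda\to0$ has marginal $\pi$. Hence $G$ is differentiable at $X_t$ for almost every $t$, and $\nabla G^\lambda(X^\lambda_t)\to\nabla G(X_t)$ at those times. Dominated convergence gives the equation.

The difference $a_t=X_t-O_t$ is absolutely continuous, with $\dot a_t=-a_t-\nabla U(X_t)$. By stationarity,

$$
a_t=-\int_{-\infty}^te^{s-t}\nabla U(X_s)\,ds,\qquad \dot a_t=\int_{-\infty}^te^{s-t}\big(\nabla U(X_s)-\nabla U(X_t)\big)ds.
$$

Put $\beta=1+L$. Minkowski's inequality and Lemma 6 with $\lambda=1$, $q=2$ give

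$$
\mathbb E\|a_0\|^2\le\mathcal I,\qquad \beta\|\dot a_t\|_4^2\le C(\beta\Lambda^2+L^2d). \tag{8}
$$

Let $\mathcal X$ be the $\sigma$-field generated by $X$ and $O$. Apart from $O$, all random variables drawn in a stage are independent of $\mathcal X$.

**Lemma 8.** $\mathrm{KL}\big(\mathcal N(y,\eta I_d)\mid\pi_{y,\eta}\big)\le\eta\big((2+\eta L)\,\mathcal I(y,\eta)+\Lambda^2\big)$.

*Proof.* Normalize as in Remark 1. Since $d\pi/d\mathcal N_1\propto e^{-U}$,

$$
\mathrm{KL}(\mathcal N_1\mid\pi)+\mathrm{KL}(\pi\mid\mathcal N_1)=\mathbb E\big[U(O_0)-U(X_0)\big].
$$

By convexity,

$$
U(O_0)-U(X_0)\le\|\nabla U(O_0)\|\,\|a_0\|\le\big(\|\nabla U(X_0)\|+L\|a_0\|+2\Lambda\big)\|a_0\|.
$$

By (8), the expectation is at most $(1+L)\mathcal I+2\Lambda\sqrt{\mathcal I}\le(2+L)\mathcal I+\Lambda^2$. ∎

**Lemma 9.** *Let $y=0$, $\eta=1$ and $\gamma\beta\le1/30$, and let $T/\gamma$ be an integer. There is an $\mathcal X$-measurable $H_\gamma\ge0$ such that*

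$$
\mathbb E\big[\|x[\gamma]-X_T\|^2\,\big|\,\mathcal X\big]\le e^{-T/2}\|a_0\|^2+H_\gamma,\qquad\|H_\gamma\|_2\le C(\gamma M^2+\gamma^2L^2d).
$$

*Proof.* Consider one iteration $w\mapsto w^+$, and shift time so that it covers $[0,\gamma]$. Let $\mathbb E'$ be the expectation over $\tau,\xi,\xi'$, with $w$ and the paths fixed.

*Step 1: the error recursion.* Put $b_t=a_t+\nabla F(X_t)$ and $u_t=\nabla G(X_t)$, so that $\dot a=-b-u$. Let $\bar b,\bar u$ be their averages over $[0,\gamma]$. Decompose

$$
D=b_\tau+\Delta+\zeta,\qquad\Delta=w-a_\tau+\nabla F(O_\tau+w)-\nabla F(O_\tau+a_\tau),
$$

where $\zeta$ is the centered gradient noise. The function $\frac12\|\cdot\|^2+F(O_\tau+\cdot)$ is 1-strongly convex and $\beta$-smooth. Therefore

$$
P:=\langle\Delta,w-a_\tau\rangle\ge\max\big\{\|w-a_\tau\|^2,\ \|\Delta\|^2/\beta\big\}. \tag{9}
$$

By (2), $z_i=z_{i-1}-\gamma\rho_i$ with $\rho_i\in\partial g_i(z_i,\xi')$. Put $\rho=\sum_i\rho_i$, so that $w^+=w-\gamma(D+\rho)$. The errors $\mathsf e=w-a_0$ and $\mathsf e^+=w^+-a_\gamma$ satisfy

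$$
\mathsf e^+=\mathsf e-\gamma(D-\bar b+\rho-\bar u). \tag{10}
$$

*Step 2: the proximal steps.* Define

$$
s_i=\nabla^0g_i(X_\tau,\xi'),\qquad s=\sum_is_i,\qquad\Gamma=\sum_i\big(\|s_i\|+\|\nabla^0g_i(z_0,\xi')\|\big).
$$

Since $\xi'$ is independent of $(\tau,z_0)$, we have $\mathbb E's=\bar u$ and $\mathbb E'\Gamma^2\le4\Lambda^2$. Nonexpansiveness and (2) give

$$
\|z_i-z_0\|\le\|z_{i-1}-z_0\|+\gamma\|\nabla^0g_i(z_0,\xi')\|.
$$

It follows that $\|z_i-z_0\|\le\gamma\Gamma$ and $\|\rho\|+\sum_i\|s_i\|\le\Gamma$.

Set

$$
\omega=\frac1\gamma\int_0^\gamma\|b_\tau-b_t\|\,dt,\qquad Q=\|\Delta\|+\|\zeta\|+\omega+\Lambda+\Gamma.
$$

We have $z_0-X_\tau=\mathsf e+q$, where

$$
q=-\tau(\Delta+\zeta)+\int_0^\tau(b_t-b_\tau+u_t)\,dt,\qquad\|q\|\le\gamma(Q-\Gamma).
$$

Monotonicity gives $\langle\rho_i-s_i,z_i-X_\tau\rangle\ge0$ for each $i$. Sum these inequalities and use

$$
\sum_i\langle\rho_i,z_i-z_0\rangle=-\frac\gamma2\Big(\|\rho\|^2+\sum_i\|\rho_i\|^2\Big)\le0.
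$$

The result is

$$
-\langle\rho-s,\mathsf e\rangle\le\Gamma\|q\|+\gamma\Gamma^2\le\gamma Q^2. \tag{11}
$$

*Step 3: contraction.* The vector $D-\bar b+\rho-\bar u$ has norm at most $Q$. Also, $\mathbb E'[b_\tau-\bar b+\zeta+s-\bar u]=0$. Squaring (10) and applying (11) gives

$$
\mathbb E'\|\mathsf e^+\|^2\le\|\mathsf e\|^2-2\gamma\,\mathbb E'\langle\Delta,\mathsf e\rangle+3\gamma^2\,\mathbb E'Q^2.
$$

By (9) and Young's inequality,

$$
\langle\Delta,\mathsf e\rangle\ge\tfrac34P-\beta\|a_\tau-a_0\|^2,\qquad P\ge\tfrac12\|\mathsf e\|^2-\|a_\tau-a_0\|^2,
$$

$$
\mathbb E'Q^2\le5\big(\beta\,\mathbb E'P+\sigma_F^2+\mathbb E'\omega^2+5\Lambda^2\big).
$$

Since $15\gamma\beta\le1/2$, these combine to give

$$
\mathbb E'\|\mathsf e^+\|^2\le(1-\gamma/2)\|\mathsf e\|^2+\gamma h,\qquad h=3\beta\,\mathbb E'\|a_\tau-a_0\|^2+75\gamma\big(M^2+\mathbb E'\omega^2\big). \tag{12}
$$

*Step 4: the size of $h$.* The variable $h$ depends only on the paths. For $|t-t'|\le\gamma$,

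$$
\|a_t-a_{t'}\|_4\le\gamma\|\dot a_0\|_4,\qquad\|O_t-O_{t'}\|_4^2\le C\gamma d,
$$

and $\|b_t-b_{t'}\|\le\beta\|a_t-a_{t'}\|+L\|O_t-O_{t'}\|$. Minkowski's inequality, (8) and $\gamma\beta\le1$ yield

$$
\|h\|_2\le C\big(\gamma M^2+\gamma^2\beta\|\dot a_0\|_4^2+\gamma^2L^2d\big)\le C(\gamma M^2+\gamma^2L^2d).
$$

Finally, iterate (12). The initial error is $-a_0$, and the final error is $x[\gamma]-X_T$. The accumulated term $H_\gamma$ is a sum of time shifts of $h$ with nonnegative weights totaling at most 2. ∎

**Lemma 10.** *Let $x\in\mathbb R^d$, and let $S_1,S_2,S_3$ be i.i.d. with $\|\mathbb ES_1-x\|\le b$ and $\mathbb E\|S_1-x\|^2\le v$. Set $\hat S=S_1$ if $\|S_1-S_2\|\le1$, and $\hat S=S_3$ otherwise. Then*

$$
\mathrm{KL}\big(\mu_{\hat S}*\mathcal N_1\mid\mathcal N(x,I_d)\big)\le C\big(b^2+\min\{v,v^2\}\big).
$$

*Proof.* Take $x=0$. Since $\mathbb E\|\hat S\|^2\le2v$, inequality (4) bounds the divergence by $v$. We may therefore assume $v\le1$.

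The event $A=\{\|S_1-S_2\|>1\}$ has probability at most $2v$ and is independent of $S_3$. From $\hat S=S_1+(S_3-S_1)\mathbf 1_A$ and the Cauchy–Schwarz inequality,

$$
\|\mathbb E\hat S\|\le2b+\sqrt2\,v.
$$

Let $E=\{\|\hat S\|>2\}$, so that $\mathbb P(E)\le1/2$. On $E\setminus A$ we have $\|S_2\|>1$. By independence,

$$
\mathbb E\big[\|\hat S\|^2\mathbf 1_E\big]\le\mathbb E\|S_1\|^2\,\mathbb P(\|S_2\|>1)+\mathbb E\|S_3\|^2\,\mathbb P(A)\le3v^2. \tag{13}
$$

Let $\zeta,\zeta'$ be independent, with the law of $\hat S$ conditioned on $E^c$. Then

$$
\mathbb E\|\zeta\|^2\le4v,\qquad\|\mathbb E\zeta\|\le2\big(\|\mathbb E\hat S\|+\tfrac12\mathbb E\|\hat S\|^2\big)\le4b+5v.
$$

A Gaussian integration and the inequality $e^t\le1+t+4t^2$ for $|t|\le4$ give

$$
\chi^2(\mu_\zeta*\mathcal N_1\mid\mathcal N_1)=\mathbb Ee^{\langle\zeta,\zeta'\rangle}-1\le\|\mathbb E\zeta\|^2+4\big(\mathbb E\|\zeta\|^2\big)^2\le C(b^2+v^2).
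$$

Split the law of $\hat S$ according to $E$ and use convexity of KL. The part on $E^c$ contributes at most this $\chi^2$ bound. By (4) and (13), the part on $E$ contributes at most $3v^2/2$. ∎

**Lemma 11.** *Under the hypotheses of Theorem 1, fix a stage $k$ and a value of $y_k$. The variable $\hat S$ of that stage satisfies*

$$
\mathrm{KL}\big(\mu_{\hat S}*\mathcal N_{\eta_k}\mid\pi_{y_k,\eta_k}*\mathcal N_{\eta_k}\big)\le C\big(\delta_k^2+2^{-J}\eta_k\,\mathcal I(y_k,\eta_k)\big).
$$

*Proof.* Normalize as in Remark 1, and write $\gamma=\gamma_k$ and $\ell=\ell_k$. Since $1/\delta_k\le2^{J/2}/\delta\le2^J$, we have $\ell\le J$. By (6),

$$
\gamma\beta\le1/30,\qquad J\gamma M^2\le\delta_k,\qquad\gamma^2L^2d\le\delta_k.
$$

Let $E_j=e^{-2J}\|a_0\|^2+H_{2^{-j}\gamma}$ be the bound of Lemma 9 for the step size $2^{-j}\gamma$.

Given $\mathcal X$, the three copies of $S$ are i.i.d., and their mean telescopes to $\mathbb E[x[2^{-\ell}\gamma]\mid\mathcal X]$. Their conditional bias $b$ relative to $X_T$ thus satisfies $b^2\le E_\ell$. Since $2^{-\ell}\le\delta_k$,

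$$
\mathbb Eb^2\le2^{-J}\mathcal I+C2^{-\ell}\delta_k\le2^{-J}\mathcal I+C\delta_k^2.
$$

Their conditional mean square error satisfies

$$
v\le2E_0+4\sum_{j=1}^\ell2^j(E_j+E_{j-1})\le12\sum_{j=0}^\ell2^jE_j\le v_1+v_2,
$$

where

$$
v_1=12\sum_{j=0}^\ell2^jH_{2^{-j}\gamma},\qquad v_2=24\cdot2^{-J}\|a_0\|^2.
$$

Lemma 9 gives $\|v_1\|_2\le C(J\gamma M^2+\gamma^2L^2d)\le C\delta_k$, and (8) gives $\mathbb Ev_2\le24\cdot2^{-J}\mathcal I$. Distinguishing the cases $v_1\ge v_2$ and $v_1<v_2$ shows that $\min\{v,v^2\}\le4v_1^2+2v_2$.

Apply Lemma 10 conditionally on $\mathcal X$, with $x=X_T$. Since $X_T\sim\pi$, averaging over $\mathcal X$ with the joint convexity of KL proves the claim. ∎

## B Proof of Theorem 1

Let $m'_k$ be the law of $y_k$ in Algorithm 2, and let $m_k$ be its law in the ideal chain. Put

$$
\mathcal D_k=\mathrm{KL}(m_k'\mid m_k),\qquad\mathcal E=\delta^2+2^{-J}\eta\,\mathcal I(y,\eta).
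$$

By (7), Lemma 7 applies with $\nu=\pi_{y,\eta}$ and $m=m_k$. Since $2^{-J}\eta K\le\delta^2\le1$,

$$
2^{-J}\eta\int\mathcal I(y',\eta_k)\,dm'_k(y')\le C2^{-J}\eta\big(\mathcal I(y,\eta)+K+K\mathcal D_k\big)\le C(\mathcal E+\mathcal D_k). \tag{14}
$$

Inequality (3), Lemma 11 and (14) give

$$
\mathcal D_{k+1}\le\mathcal D_k+C2^{-k}(\mathcal E+\mathcal D_k).
$$

As $\mathcal D_0=0$ and $\prod_k(1+C2^{-k})\le e^{2C}$, we obtain $\mathcal D_J\le C\mathcal E$.

For the output step, use (3), (7), and Lemma 8 with $\eta_JL\le1$. Together with (14), they give

$$
\mathrm{KL}(\mu_{\hat x}\mid\pi_{y,\eta})\le\mathcal D_J+2^{-J}\eta\Big(3\int\mathcal I(y',\eta_J)\,dm_J'(y')+\Lambda^2\Big)\le C\mathcal E.
$$

The expected number of iterations in stage $k$ is

$$
\frac{3T}{\gamma_k}\Big(1+\sum_{j=1}^{\ell_k}2^{-j}(2^j+2^{j-1})\Big)\le\frac{30J^2}{\gamma_k}.
$$

The sequences $\eta_k$, $\eta_k/\delta_k$ and $\eta_k/\sqrt{\delta_k}$ decrease geometrically. Hence (6) gives

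$$
\sum_{k<J}\frac1{\gamma_k}\le C\Big(J+\frac{J\eta M^2}\delta+\frac{\eta L\sqrt d}{\sqrt\delta}\Big),
$$

which proves the cost bound. ∎

## C Proof of Corollary 2

Let $m=\mu^\star*\mathcal N_\eta$ and $m'=\mu_0*\mathcal N_\eta$. Bayes' formula gives $\mu^\star=\int\pi_{y,\eta}\,dm(y)$, and (4) gives $\mathrm{KL}(m'\mid m)\le\varepsilon/2$.

Lemma 7 with $\nu=\mu^\star$ and $c_\nu=0$ yields $\int\mathcal I(y,\eta)\,dm'(y)\le176K$. By (3) and Theorem 1,

$$
\mathrm{KL}(\mu_{\hat x}\mid\mu^\star)\le\frac\varepsilon2+C\big(\delta^2+2^{-J}\eta K\big)\le\frac\varepsilon2+C\delta^2\le\varepsilon.
$$

The expected cost follows by substituting $\eta=R^2/\varepsilon$ and $\delta=c\sqrt\varepsilon$ in Theorem 1.

For the worst case, note that $2^{\ell_k}\le2/\delta_k$. Stage $k$ therefore uses at most $CJ/(\gamma_k\delta_k)$ iterations. Moreover,

$$
\frac{\eta_k}{\delta_k^2}=\frac\eta{\delta^2},\qquad\frac1{\delta_k}\le\frac{2^{J/2}}\delta\le\frac{\sqrt{2(1+\eta K)}}{\delta^2}.
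$$

By (6), $1/(\gamma_k\delta_k)\le CJ(1+\eta K)/\delta^2$. Summing over the $J$ stages completes the proof. ∎

## D Proof of Corollary 3

Fix $x^0$. The function $F-\frac\alpha2\|\cdot-x^0\|^2$ is convex and $(L-\alpha)$-smooth, and the gradient noise is unchanged. For the modified potential, $\pi_{x^0,1/\alpha}=\mu^\star$. Lemma 6, applied to the original potential, gives

$$
\mathcal I(x^0,1/\alpha)=\int\|\nabla U(x)-\alpha(x-x^0)\|^2d\mu^\star(x)\le16K+2\alpha^2\int\|x-x^0\|^2d\mu^\star(x).
$$

The last integral has expectation at most $(R+\sqrt{2d/\alpha})^2$. Since $\alpha d\le K$, we get $\mathbb E\,\mathcal I(x^0,1/\alpha)\le24K+4\alpha^2R^2$.

Apply Theorem 1 and average over $x^0$ using convexity of KL. The choice of $J$ gives $\mathrm{KL}(\mu_{\hat x}\mid\mu^\star)\le C\delta^2\le\varepsilon$. Talagrand's inequality gives the Wasserstein bound, and Theorem 1 gives the cost. ∎

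## E Proof of Theorem 4

Each part uses two instances with the same functions $f,g_i$. In instance 0, $\xi=0$. In instance 1, $\xi$ is Bernoulli with parameter $p=4\theta^2/M^2$, where $\theta$ is chosen below. Denote the targets by $\mu^\star_0,\mu^\star_1$ and the output laws by $\nu_0,\nu_1$. Both instances have initial distribution $\mu_0^\star$.

Run the sampler on both instances with the same internal randomness, and let $N_0$ be its number of draws on instance 0. This number is independent of the Bernoulli sequence. The outputs agree unless one of the first $N_0$ Bernoulli variables equals 1. Hence

$$
\mathrm{TV}(\nu_0,\nu_1)\le p\,\mathbb EN_0. \tag{15}
$$

**(i)** Put

$$
t=4\sqrt\varepsilon\le\tfrac12,\qquad b=\frac{4t}R\le\frac\Lambda4,\qquad\theta=tb=\frac{64\varepsilon}R.
$$

In particular, $p\le1$. Let $\Phi(x)=b\big(|x_1|+\|(x_2,\dots,x_d)\|\big)$, and define

$$
f(x,s)=-\sigma_F\frac{s\,x_1}{2\sqrt p},\qquad g_i(x,s)=L_{G_i}\Big(\frac{\Phi(x)}\Lambda-\frac{s\,x_1}{2\sqrt p}\Big).
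$$

The function $\Phi$ is $\Lambda/2$-Lipschitz, $\|\xi/\sqrt p\|_2\le1$, and $F$ is linear. Thus Assumptions 1–3 hold. The two potentials are $\Phi$ and $\Phi-\theta x_1$.

Under both targets, the first coordinate is independent of the others, and the others have the same law. If $E,E'$ are independent standard exponential variables, the first coordinates have the laws of

$$
\frac Eb-\frac{E'}b\qquad\text{and}\qquad\frac E{b-\theta}-\frac{E'}{b+\theta}.
$$

This coupling gives

$$
W(\mu^\star_0,\mu^\star_1)\le\frac{2\sqrt2\,\theta}{b^2-\theta^2}\le\frac{4t}b=R,
$$

so both instances are admissible.

The event $\{x_1>0\}$ has probabilities $1/2$ and $(1+t)/2$ under the two targets. An accurate sampler must therefore satisfy

$$
\mathrm{TV}(\nu_0,\nu_1)\ge t/2-\sqrt{2\varepsilon}\ge\sqrt\varepsilon/2. \tag{16}
$$

By (15), $\mathbb EN_0\ge\sqrt\varepsilon/(2p)=2^{-15}R^2M^2\varepsilon^{-3/2}$.

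**(ii)** Put $\theta=8\sqrt{\alpha\varepsilon}$, so that $p\le1$, and define

$$
f(x,s)=\frac\alpha2\|x\|^2-\sigma_F\frac{s\,x_1}{2\sqrt p},\qquad g_i(x,s)=-L_{G_i}\frac{s\,x_1}{2\sqrt p}.
$$

The targets are Gaussian with covariance $I_d/\alpha$, and their Wasserstein distance is $\theta/\alpha\le R$.

The function $\sin(\sqrt\alpha\,x_1)$ is bounded by 1 and is $\sqrt\alpha$-Lipschitz. Its means under the targets differ by $e^{-1/2}\sin(8\sqrt\varepsilon)\ge4\sqrt\varepsilon$. Its means under $\nu_0$ and $\nu_1$ thus differ by at least $4\sqrt\varepsilon-2\sqrt{2\varepsilon}\ge\sqrt\varepsilon$. Hence $\mathrm{TV}(\nu_0,\nu_1)\ge\sqrt\varepsilon/2$, and (15) gives $\mathbb EN_0\ge2^{-9}M^2/(\alpha\sqrt\varepsilon)$. ∎

## F Proof of Proposition 5

Rescale so that $\Lambda=2$ and $R\ge1/2$.

*The total time must be long.* Take $b,\theta,\mu_0^\star$ from part (i) of Appendix E. Consider the two noiseless instances with $g_1=b|x|$, initial law $\mu_0^\star$, and either $f=0$ or $f=-\theta x$.

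Given the same past, the two laws of $y^j$ are Gaussian with variance $2\gamma$ and means differing by $\gamma\theta$. By the chain rule, the two laws of $(y^0,\dots,y^k)$ have KL divergence at most $(k+1)\gamma\theta^2/4$. Pinsker's inequality and (16) force

$$
(k+1)\gamma\ge2\varepsilon/\theta^2=2^{-11}R^2/\varepsilon. \tag{17}
$$

If $k\le1$, then $\gamma\ge c/\varepsilon$. The output density is at most $(4\pi\gamma)^{-1/2}$ on every instance, so for small $\varepsilon$ it cannot approximate the admissible target $\frac12e^{-|x|}$. Thus $k\ge2$.

*The step size must be small.* Take $f=0$ and $g_1(x,s)=|x|-sx$. Let $\xi=\pm2k$ with probability $1/(8k^2)$ each, and $\xi=0$ otherwise. Since $\mathbb E\xi^2=1$, Assumption 3 holds. The target is $\mu^\star(x)=\frac12e^{-|x|}$, and we take $\mu_0=\mu^\star$.

Let $m=\lfloor k/2\rfloor\ge k/3$. For $j\ge m$, (2) gives

$$
y^j=y^{j-m}+\sqrt{2\gamma}\sum_{l=j-m+1}^jZ^l+\gamma\sum_{l=j-m}^{j-1}\xi^l+r,\qquad|r|\le\gamma m\le\frac{\gamma k}2.
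$$

Exactly one of these $\xi^l$ is nonzero with probability at least $m/(8k^2)\ge1/(24k)$. Its sign is uniform and independent of the first two terms. For at least one of the two signs, the first three terms have a sum of modulus at least $2\gamma k$, and then $|y^j|\ge3\gamma k/2$.

The output index is at least $m$ with probability at least $1/2$. Therefore the set $A=\{|x|\ge3\gamma k/2\}$ satisfies

$$
\mu_{\hat x^k}(A)\ge\frac1{96k},\qquad\mu^\star(A)=e^{-3\gamma k/2}.
$$

Inequality (5) with $\varphi=\gamma k\mathbf 1_A$ gives

$$
\varepsilon\ge\mathrm{KL}(\mu_{\hat x^k}\mid\mu^\star)\ge\frac\gamma{96}-e^{-\gamma k/2}.
$$

By (17), $e^{-\gamma k/2}\le2/(\gamma k)\le C\varepsilon$. Hence $\gamma\le C\varepsilon$, and (17) gives $k\ge cR^2/\varepsilon^2$. Undoing the rescaling proves the claim. ∎
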